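# The Number of Hamiltonian Systems Needed in a Synthesis of Gradient and Hamiltonian Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of Howse, Abdallah and Heileman combines one gradient-like system with $(n-1)$ Hamiltonian-like systems, all driven by the same potential. The latter need not be Hamiltonian, because their matrices may violate the Jacobi identity. This paper asks how many terms are needed when the identity is imposed on each of them. The answer is $n/2$, up to an additive constant. On any ball, every smooth skew-symmetric matrix function is shown to be the sum of at most $\lfloor n/2\rfloor+9$ Poisson matrices, each constant in its own coordinate system. Conversely, some polynomial systems need at least $n/2-1$ terms, even if the potential and the gradient part may be changed. For Taylor expansions the threshold is exact: sums of $k$ Poisson matrices obey a differential identity if and only if $k<n/2$.

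**Key Words:** Dynamical systems, Poisson structures, Jacobi identity

# Chapter 1. Introduction

One way to design a dynamical system is to assemble it from parts whose behavior is understood. Mendes and Duarte (1981) showed that a vector field in $n$ dimensions is locally the sum of one gradient field and $(n-1)$ Hamiltonian fields, each with its own potential. Howse, Abdallah and Heileman (1995) turned this into an identification model by making two changes. They used one potential for all of the terms, and they dropped the Jacobi identity. After these changes the number $(n-1)$ no longer measures anything, since a sum of skew-symmetric matrices is a single skew-symmetric matrix. A sum of solutions of the Jacobi identity, however, is usually not a solution. So it is natural to keep the single potential, restore the identity, and ask how many terms the model really needs.

Several earlier results bear on this question. Systems written as one matrix times one gradient were studied by McLachlan, Quispel and Robidoux (1998). Splitting a skew-symmetric matrix entry by entry, as in McLachlan and Quispel (2002), gives $n(n-1)/2$ terms which satisfy the Jacobi identity. Whether a given vector field needs only one term is the Hamiltonization problem. It is treated with matrices of rank two by Hojman (1996), Avendaño-Camacho et al. (2022), and Gu and Wang (2026). These constructions reproduce the action of the matrix on one gradient, and they are either local and away from equilibria or require extra structure. Vinogradov (2012) assembles linear Poisson structures from elementary ones, but there the sum is itself Poisson. To our knowledge the least number of Poisson summands of a general skew-symmetric matrix function has not been studied.

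In this paper we show that this number is $n/2+O(1)$. The problem resembles the isometric embedding problem of Nash (1956), in which a symmetric matrix function is written as a sum of squared differentials. From that subject we borrow the counting of Taylor coefficients and the implicit function theorem, in the form given by Hamilton (1982). We also borrow the idea, developed by Gromov (1986), of solving an underdetermined linear equation through cancellations among its leading terms. The new step is to find the cancellations for Poisson matrices. Each *pair* of terms supplies one extra direction, and this halves the count.

The model and notation are set up in Chapter 2. Chapter 3 gives the exact threshold and the mechanism behind it. Chapter 4 contains the decomposition theorem and its consequences for the dynamics, and Chapter 5 works through an example. All proofs are deferred to the Appendix.

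# Chapter 2. Constraining the Model

Throughout, $n\ge2$, all functions are $C^\infty$, and $[\cdot]^\dagger$ is the transpose. The model is

$$\dot x=-P(x)\nabla V(x)+\sum_{i=1}^{k}Q_i(x)\nabla V(x),\tag{2.1}$$

where $P$ is symmetric positive definite and each $Q_i$ is skew-symmetric. An additive input would be unaffected by what follows, so it is omitted. A skew-symmetric matrix function $Q=[q_{ab}]$ is a *Poisson matrix* if it satisfies the Jacobi identity

$$\sum_l\left(q_{la}\,\partial_lq_{bc}+q_{lb}\,\partial_lq_{ca}+q_{lc}\,\partial_lq_{ab}\right)=0\qquad\forall\ a,b,c.$$

This identity does not depend on the coordinates. So if $J$ is a constant skew-symmetric matrix and $\phi$ is a map with invertible Jacobian $\phi'$, then

$$\phi^*J=(\phi')^{-1}J\,[(\phi')^{-1}]^\dagger$$

is a Poisson matrix. It will be called a *Darboux matrix* when $\phi$ is a diffeomorphism of $\mathbb R^n$. The *$r$-jet* of a function at a point is the list of its derivatives there of orders $0,\dots,r$.

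It is convenient to identify $Q$ with the bivector field $\sum_{a<b}q_{ab}\,e_a\wedge e_b$, where $e_1,\dots,e_n$ is the standard basis. Contraction with a covector $\xi$ is written $\iota_\xi$, and $\iota_a$ is contraction with $dx_a$. The hyperplane annihilated by $\xi\neq0$ is $\xi^\perp$. For a multivector field $G$ and a vector field $Z$, the *divergence* and the *Lie derivative* are

$$DG=\sum_a\iota_a\partial_aG,\qquad L_ZG=\sum_a\left(Z_a\,\partial_aG-\partial_aZ\wedge\iota_aG\right).\tag{2.2}$$

The product rule gives the following standard identities (see Koszul (1985)):

$$D^2=0,\qquad \iota_{df}G=D(fG)-f\,DG,\qquad L_ZG=D(Z\wedge G)+Z\wedge DG-(DZ)\,G.\tag{2.3}$$

# Chapter 3. Counting the Terms

A skew-symmetric matrix contains $n(n-1)/2$ free functions. A Darboux matrix contains at most $(n-1)$, because $\phi$ has $n$ components and Hamiltonian flows preserve $J$. This suggests the value $n/2$, and the first theorem confirms it in every dimension.

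**Theorem 3.1.** *Given $n\geq2$ and $k\geq1$, the following statements hold.*

*(a) If $k<n/2$, then some nonzero polynomial in the jet of order $n(n-1)$ vanishes at every point on every sum of $k$ Poisson matrices. Consequently, almost every skew-symmetric polynomial matrix of degree at most $n(n-1)$ is not such a sum on any nonempty open set.*

*(b) If $k\ge n/2$, then for every $r$ the $r$-jets at the origin of sums of $k$ Darboux matrices form a set with nonempty interior. Hence no such polynomial exists, of any order.*

Part (a) says that some trace of the Jacobi identity survives the addition of fewer than $n/2$ terms. Part (b) does not follow from counting. To see the difficulty, fix constant matrices $J_i$, put $\Pi_i=\phi_i^*J_i$, and define

$$\Phi(\phi)=\sum_{i=1}^k\Pi_i,\qquad\text{so that}\qquad d\Phi_\phi(\phi_1'Z_1,\dots,\phi_k'Z_k)=\sum_{i=1}^kL_{Z_i}\Pi_i.\tag{3.1}$$

The principal symbol of this linearization is $(z_i)\mapsto\sum_i\iota_\xi\Pi_i\wedge z_i$. It is onto only if the vectors $\Pi_i\xi$ span $\xi^\perp$. With $\xi=\nabla V$, this is exactly the requirement that led Howse et al. to use $(n-1)$ terms.

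The missing directions come from pairs. Let

$$T_{ij}=\sum_a\left(\iota_a\Pi_i\wedge\partial_a\Pi_j+\iota_a\Pi_j\wedge\partial_a\Pi_i\right).$$

Up to sign this is the Schouten bracket, which measures how far $\Pi_i+\Pi_j$ is from being Poisson. Take one function $f$, and move each of the two matrices along the flow which $f$ generates through the *other* one. The second derivatives of $f$ cancel, leaving

$$L_{\iota_{df}\Pi_j}\Pi_i+L_{\iota_{df}\Pi_i}\Pi_j=-\iota_{df}T_{ij}.\tag{3.2}$$

To keep track of the divergences as well, adjoin a new vector $e_0$ and set $E_\xi=\xi^\perp\oplus\mathbb Re_0$. Evaluating at $x=0$, define

$$\hat v_i=\iota_\xi\Pi_i+(\iota_\xi D\Pi_i)\,e_0,\qquad\tau_{ij}=\iota_\xi T_{ij}+e_0\wedge\iota_\xi DT_{ij}.$$

The *rank condition at $\xi$* is

$$\sum_i\hat v_i\wedge E_\xi+\operatorname{span}\{\tau_{ij}:i<j\}=\Lambda^2E_\xi.\tag{3.3}$$

If the $\hat v_i$ are independent, the first term leaves $\binom{n-k}2$ directions to be filled by $\binom k2$ pairs. There are enough pairs precisely when $k\ge n/2$.

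# Chapter 4. The Decomposition

Theorem 3.1 concerns Taylor coefficients at one point. A bounded number of additional terms gives an exact decomposition of every matrix on an arbitrarily large region.

**Theorem 4.1.** *Given a skew-symmetric matrix function $Q$ on $\mathbb R^n$ and a closed ball, let*

$$\kappa=\min\{\,n,\ \lfloor n/2\rfloor+9\,\}.$$

*Then there exist diffeomorphisms $\phi_i$ of $\mathbb R^n$ and constant skew-symmetric matrices $J_i$ such that, on the ball,*

$$Q=\sum_{i=1}^{\kappa}\phi_i^*J_i.$$

No assumption is made about the rank or the zeros of $Q$. Applied to $Q=\sum_iQ_i$, the theorem rewrites any model of the form (2.1) with $\kappa$ truly Hamiltonian terms. The matrix $P$ is untouched, and one decomposition serves for all potentials. The original $(n-1)$ terms are therefore enough once $n\geq19$, and for large $n$ they are about twice as many as needed.

A modeler who only wants to reproduce the vector field has more freedom, since $P$ and $V$ may be changed as well. In the worst case this saves only a bounded number of terms.

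**Theorem 4.2.** *Given $n\ge4$, there exist an even integer $m\geq 4$ and a skew-symmetric polynomial matrix $Q$ with the following property. Let $V=\frac1m\sum_ix_i^m$, and suppose that near the origin*

$$(-I+Q)\nabla V=\Big(-\tilde P+\sum_{i=1}^k\tilde Q_i\Big)\nabla\tilde V,$$

*where $\tilde V$ is any function, $\tilde P$ is symmetric positive definite, and the $\tilde Q_i$ are Poisson matrices. Then $k\ge n/2-1$.*

This potential is bounded below, is radially unbounded, and has one critical point, so it meets the three requirements of Howse et al. Hence for $n\ge 4$ the number of Hamiltonian terms needed to represent all of their smooth models on balls lies between $n/2-1$ and $n/2+9$.

The critical point in Theorem 4.2 is degenerate. The last theorem shows that this cannot be avoided when $P$ is free.

**Theorem 4.3.** *Given a system of the form (2.1) in which $V$ has finitely many critical points, all nondegenerate, there exist a symmetric positive definite $\tilde P$ and one Poisson matrix $\Pi$ such that the system is $\dot x=(-\tilde P+\Pi)\nabla V$ on all of $\mathbb R^n$.*

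This is a variation on the construction of gradient structures by Bárta, Chill and Fašangová (2012) and Brooks and Maas (2022). It moves most of the Hamiltonian-like part into the metric, so it does not decompose $Q$.

# Chapter 5. An Example

The first dimension in which the pairs matter is $n=4$. Near the origin take

$$\Pi_1=(1+x_1x_3)\,e_1\wedge e_2,\qquad\Pi_2=e_3\wedge e_4,\qquad\xi=dx_2+dx_4.$$

Both matrices are Poisson and have constant rank, so each is locally of the form $\phi^*J$. Here $\hat v_1=-e_1$ and $\hat v_2=-e_3$. These vectors miss the direction $e_4-e_2$ of $\xi^\perp$, so the principal symbol of Equation (3.1) appears to call for a third term. However,

$$T_{12}=x_1\,e_1\wedge e_2\wedge e_4,\qquad DT_{12}=e_2\wedge e_4,\qquad\tau_{12}=e_0\wedge(e_4-e_2).$$

The space $E_\xi$ has the basis $e_1,\ e_3,\ e_4-e_2,\ e_0$, so $\tau_{12}$ is exactly the direction needed in Equation (3.3). By the proof of Theorem 3.1(b), every $r$-jet sufficiently close to that of $\Pi_1+\Pi_2$ is the jet of a sum of two Poisson matrices.

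# Chapter 6. Conclusion

Restoring the Jacobi identity in the single-potential model costs $n/2+O(1)$ Hamiltonian terms in the worst case. This holds whether the skew-symmetric matrix or only the vector field is to be reproduced. The threshold for differential identities is exactly $\lceil n/2\rceil$. We have not determined the best additive constant for smooth decompositions, nor whether the same bound holds on all of $\mathbb R^n$ at once.

# Appendix A. Proofs

Three standard facts are used throughout.

1. Near a point where its rank is locally constant, a Poisson matrix is $0$ or $e_1\wedge e_2+\dots+e_{2s-1}\wedge e_{2s}$ in suitable coordinates (see Weinstein (1983)).
2. An orientation-preserving embedding of a closed $n$-ball in $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$ (Palais (1960)).
3. The dimension of a semialgebraic set is not increased by semialgebraic maps or by Zariski closure. Under any semialgebraic map, it is at most the dimension of the image plus the largest dimension of a fiber (Bochnak, Coste and Roy (1998)).

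The notation $O(j)$ means vanishing to order at least $j$ at the origin.

## Proof of Theorem 3.1

Three lemmas are needed. Let $c_r=\binom{n+r}{n}$, the dimension of the space of $r$-jets of one function.

**Lemma A.1.** *The $r$-jets of all Poisson matrices, at all points, lie in one semialgebraic set of dimension at most $(n-1)\,c_{r+1}$.*

*Proof.* The group of $(r+1)$-jets of coordinate changes fixing the origin has dimension $n(c_{r+1}-1)$. It acts on the $r$-jets of bivector fields, with semialgebraic orbits. By Fact 1, the jets of Poisson matrices at points of locally constant rank fill finitely many orbits.

Let $J=e_1\wedge e_2+\cdots$ be a nonzero normal form. Let $g$ be any polynomial of degree at most $r+1$ with $g(0)=0$. The vector field $\iota_{d(x_1g)}J$ preserves $J$, vanishes at the origin, and has degree at most $r+1$. Its second component $\partial_1(x_1g)$ determines $g$. So the stabilizer of $J$ has dimension at least $c_{r+1}-1$, and the orbit has dimension at most $(n-1)\,c_{r+1}$.

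Points of locally constant rank are dense. Hence every jet of a Poisson matrix lies in the closure of the union of these orbits. ♦

**Lemma A.2.** *There are linear differential operators $\mathcal M_\phi$ of order one and $\mathcal S_\phi$ of order two, whose coefficients are smooth functions of finitely many derivatives of $\phi$, with the following properties.*

*(a) If $\mathcal M_\phi u=(0,R)$, then $d\Phi_\phi(\mathcal S_\phi u)=R$.*

*(b) The principal symbol $\sigma(\xi)$ of $\mathcal M_\phi$ at the origin is onto if and only if the rank condition holds at $\xi$.*

*(c) If the rank condition holds at some $\xi$, then for every formal power series $R=O(j)$ the equation $\mathcal M_\phi u=(0,R)$ has a formal solution $u=O(j+1)$.*

*Proof.* First we check Equation (3.2). By Equation (2.2),

$$L_{\iota_{df}\Pi_j}\Pi_i=-\sum_{a,b}\partial_a\partial_bf\;\iota_b\Pi_j\wedge\iota_a\Pi_i+\sum_b\partial_bf\sum_a\left[(\iota_a\iota_b\Pi_j)\,\partial_a\Pi_i-\iota_b\partial_a\Pi_j\wedge\iota_a\Pi_i\right].$$

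Add the same expression with $i$ and $j$ exchanged. The second derivatives cancel, and the coefficient of $\partial_bf$ becomes $-\iota_bT_{ij}$.

(a) The unknown $u$ consists of bivector fields $W_i$, vector fields $Y_i$ and $F_{ij}=F_{ji}$ for $i\neq j$, a trivector field $C$, and a four-vector field $U$. Put $Z_i=DW_i+Y_i$ and $f_{ij}=DF_{ij}$, so that $DZ_i=DY_i$. Define

$$\alpha=\sum_iZ_i\wedge\Pi_i+\sum_{i<j}f_{ij}T_{ij},\qquad\beta=\sum_i\left[Z_i\wedge D\Pi_i-(DY_i)\Pi_i\right]-\sum_{i<j}f_{ij}DT_{ij},$$

$$\mathcal M_\phi u=(\alpha+DU-C,\ \ \beta+DC),\qquad(\mathcal S_\phi u)_i=\phi_i'\Big(Z_i-\sum_{j\ne i}\iota_{df_{ij}}\Pi_j\Big).$$

Equations (3.1), (3.2) and (2.3) give

$$d\Phi_\phi(\mathcal S_\phi u)=\sum_iL_{Z_i}\Pi_i+\sum_{i<j}\iota_{df_{ij}}T_{ij}=D\alpha+\beta.$$

If $\mathcal M_\phi u=(0,R)$, then $D\alpha=DC$, and so $D\alpha+\beta=R$.

(b) On the exterior algebra, the kernel and the image of $\iota_\xi$ both equal $\Lambda\xi^\perp$. Hence the map

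$$\Lambda^3\mathbb R^n\oplus\Lambda^2\mathbb R^n\to\Lambda^2E_\xi,\qquad(\alpha,\beta)\mapsto\iota_\xi\alpha-e_0\wedge\iota_\xi\beta$$

is onto, and its kernel consists of the pairs $(\iota_\xi U,\iota_\xi C)$. These pairs are exactly the contributions of $U$ and $C$ to $\sigma(\xi)$. So $\sigma(\xi)$ is onto if and only if its composition with this map is onto. The composition sends $u$ to

$$\sum_i\hat v_i\wedge\big(\iota_\xi W_i-\xi(Y_i)\,e_0\big)+\sum_{i<j}\xi(F_{ij})\,\tau_{ij}.$$

Its image is the left side of Equation (3.3).

(c) Let $\mathcal M_0=\sigma(\partial)$ be the principal part with coefficients frozen at the origin. It maps homogeneous polynomials of degree $j+1$ to those of degree $j$. Under the pairing $\langle p,q\rangle=(p(\partial)\cdot q)(0)$, its transpose is multiplication by $\sigma(\xi)^\dagger$. This matrix is injective for $\xi$ in a nonempty open set. So the transpose is injective, and $\mathcal M_0$ is onto in each degree. Since $(\mathcal M_\phi-\mathcal M_0)u=O(j+1)$ whenever $u=O(j+1)$, the equation can be solved one degree at a time. ♦

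For constant $J_i$ write $d_iG=\sum_a\iota_aJ_i\wedge\partial_aG$. By Equation (2.2), $L_ZJ_i=d_iZ$ and $Dd_i=-d_iD$.

**Lemma A.3.** *Let $\phi_i(x)=x+A_i(x)+B_i(x)$ for $i=1,\dots,k$, where $A_i$ and $B_i$ are homogeneous vector fields of degrees two and three. Regard $(J,A,B)$ as a point of a finite dimensional vector space.*

*(a) If $n/2\le k\le n-1$ and $\xi\ne0$ is given, then the rank condition at $\xi$ holds for some $(J,A,B)$.*

*(b) If $(n+5)/2\le k\le2n/3$, then for an open dense set of $(J,A,B)$ it holds at every $\xi\ne0$.*

*Proof.* Fix $\xi\neq0$, and let $\mathcal F_\xi$ be the algebraic set of parameters where the condition fails. We estimate its codimension.

**Step 1) Formulas.** We have $\Pi_i=J_i+d_iA_i+d_iB_i+R_i+O(3)$, where $R_i$ is homogeneous of degree two and depends only on $J_i$ and $A_i$. Put $v_i=\iota_\xi J_i$, and let $\partial_v$ be the derivative along $v$. At the origin,

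$$\hat v_i=v_i+\mu_ie_0,\qquad\mu_i=\partial_{v_i}DA_i,\qquad T_{ij}=d_jd_iA_i+d_id_jA_j,$$

$$DT_{ij}=d_jd_i\,DB_i+d_id_j\,DB_j+(\text{terms independent of }B).$$

For any function $q$, expanding the definitions gives

$$\iota_\xi\,d_ld_iq=d_l(\partial_{v_i}q)-d_i(\partial_{v_l}q).\tag{A.1}$$

**Step 2) Exceptional values of $J$.** Suppose $v_1,\dots,v_k\in\xi^\perp$ have rank $k-s$. The map $J_i\mapsto v_i$ is linear and onto $\xi^\perp$, so this happens in codimension $s(n-1-k+s)\ge s(n-k)$. Choose an index set $\mathcal I$ such that $\{v_i:i\in\mathcal I\}$ is a basis of their span. Put $\nu=n-k+s$ and

$$N=\xi^\perp/\operatorname{span}\{v_i\},\qquad K=\{\eta:\eta(v_l)=0\ \ \forall\,l\in\mathcal I\},\qquad K_j=\{\eta:\eta(v_l)=0\ \ \forall\,l\in\mathcal I\setminus\{j\}\}.$$

Then $\dim K=\nu$, $\dim K_j=\nu+1$ for $j\in\mathcal I$, and $K/\mathbb R\xi$ is the dual of $N$.

For distinct $i,j\in\mathcal I$, the vectors $\iota_\eta J_i$ with $\eta\in K_j$ and $\iota_\eta J_j$ with $\eta\in K_i$ lie in $\xi^\perp$. Call the pair $\{i,j\}$ *good* if these vectors span $N$, and *bad* otherwise. For a bad pair, some nonzero $\lambda\in K/\mathbb R\xi$ annihilates all of them.

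Hold all of the $v_l$ fixed. Then $J_i$ ranges over a translate of $\Lambda^2\xi^\perp$, and $\iota_\lambda$ maps $\Lambda^2\xi^\perp$ onto $\xi^\perp\cap\lambda^\perp$. So a given $\lambda$ imposes $\dim K_j-2=\nu-1$ independent conditions on $J_i$, and as many on $J_j$. Up to scale, $\lambda$ has $\nu-2$ parameters. Therefore a given pair is bad in codimension at least $\nu$. (If $\nu=1$ there are no bad pairs.) Disjoint pairs involve different matrices, so their codimensions add.

Choose a maximal family of disjoint bad pairs, and let $t$ be its size. Deleting its indices from $\mathcal I$ leaves a set $\mathcal I'$ of $p=k-s-2t$ indices in which every pair is good. In this way the space of all $J$ is divided into finitely many semialgebraic pieces, on each of which $\mathcal I$ and the chosen family are constant. Each piece has codimension at least

$$(s+t)(n-k).\tag{A.2}$$

**Step 3) Moving the pairs independently.** Fix $J$. Also fix the numbers $\mu_i$ for $i\in\mathcal I$, which confines $(A,B)$ to an affine subspace. On this subspace

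$$\hat N=E_\xi/\operatorname{span}\{\hat v_i:i\in\mathcal I\}$$

is a fixed space of dimension $\nu$, and $\hat N/\mathbb Re_0=N$. We claim that

$$(A,B)\mapsto(\tau_{ij})_{i<j\text{ in }\mathcal I'}\in(\Lambda^2\hat N)^{\binom p2}$$

is a submersion on this subspace.

Take distinct $i,j\in\mathcal I'$ and $\eta\in K_j$. Choose $\ell\in K_j$ with $\ell(v_j)=1$. Regarding covectors as linear functions, set $q=\ell\eta-\frac12\eta(v_j)\ell^2$. Then $\partial_{v_j}q=\eta$, and $\partial_{v_l}q=0$ for all other $l\in\mathcal I$. By Equation (A.1),

$$\iota_\xi\,d_ld_iq=-\delta_{lj}\,\iota_\eta J_i\qquad\forall\ l\in\mathcal I\setminus\{i\}.$$

Consider two kinds of variation.

- Add to $B_i$ a cubic field with divergence $q$. This changes $\tau_{ij}$ by $-e_0\wedge\iota_\eta J_i$, and changes no other $\tau$ indexed by $\mathcal I'$.
- Add $qz$ to $A_i$, where $z\in\xi^\perp$. The number $\mu_i$ is unchanged, because $\partial_{v_i}\partial_zq=0$. Modulo $e_0\wedge\hat N$, this changes $\tau_{ij}$ by $-\iota_\eta J_i\wedge z$, and changes no other $\tau$ indexed by $\mathcal I'$.

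The same variations are available with $i$ and $j$ exchanged. Since the pair is good, those of the first kind span $e_0\wedge\hat N$ in the $\{i,j\}$ factor. Those of the second kind span the quotient $\Lambda^2\hat N/(e_0\wedge\hat N)=\Lambda^2N$ in that factor. This proves the claim.

**Step 4) The count.** The rank condition holds whenever these $\tau_{ij}$ span $\Lambda^2\hat N$. If $p\ge\nu$, then by Step 3 they fail to span in codimension at least

$$\binom p2-\binom\nu2+1\ \ge\ (p-\nu)(n-k)+1,\qquad\text{where }\ p-\nu=2k-n-2(s+t).\tag{A.3}$$

For part (a), Equation (A.2) shows that some $J$ has $s=t=0$. Then $p\geq\nu$, and the codimension in Equation (A.3) is positive.

For part (b), a piece with $s+t\ge3$ has codimension at least $3(n-k)$. On a piece with $s+t\le2$ we have $p-\nu\ge5-2(s+t)\ge3-(s+t)$. Adding Equations (A.2) and (A.3) again gives at least $3(n-k)$. Therefore $\mathcal F_\xi$ has codimension at least $3(n-k)\ge n$. The unit covectors form a set of dimension $n-1$, so the union of all the $\mathcal F_\xi$ is semialgebraic of positive codimension. The complement of its closure is open and dense. ♦

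*Proof of the theorem.* (a) Let $2k\le n-1$ and $r=n(n-1)$. Then

$$\frac{c_{r+1}}{c_r}=1+\frac n{r+1}<\frac n{n-1},\qquad\text{so}\qquad k(n-1)\,c_{r+1}<\binom n2c_r.$$

By Lemma A.1, the left side bounds the dimension of a semialgebraic set containing the $r$-jets of all sums of $k$ Poisson matrices. The right side is the dimension of the whole jet space. So some nonzero polynomial vanishes on these jets.

Evaluate this polynomial on the $r$-jet at $x$ of a polynomial matrix $Q$ of degree at most $r$. The result is a polynomial in $x$, and for almost every $Q$ it is nonzero at $x=0$. It then vanishes on no nonempty open set.

(b) Zero terms may be added, so let $k=\lceil n/2\rceil$. Choose $J$ and $\phi$ by Lemma A.3(a). By Lemma A.2, $d\Phi_\phi$ is onto at the level of formal power series. The $r$-jet of $\Phi(\phi)$ is a smooth function of the $(r+1)$-jet of $\phi$, and this function is therefore a submersion at the chosen point. Its image contains an open set. By Fact 2, the nearby jets of the $\phi_i$ are jets of diffeomorphisms of $\mathbb R^n$. ♦

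## Proof of Theorem 4.1

The plan is to construct a decomposition of the zero matrix which satisfies the rank condition, perturb it, and rescale. The perturbation rests on the following published result.

**Lemma A.4 (Hamilton (1982), Theorems II.3.3.1 and III.1.1.3).**

*(a) On a closed manifold, the solution $h$ of an invertible linear elliptic system $\mathcal Lh=g$ is a smooth tame function of $g$ and the coefficients of $\mathcal L$.*

*(b) Let $\Phi$ be a smooth tame map on an open subset of a tame Fréchet space, with values in another such space. If its derivative has a smooth tame family of right inverses, then the image of $\Phi$ is open.*

As shown in the same reference, the smooth functions on a closed ball form a tame space. Nonlinear differential operators are smooth tame maps, and so are compositions of smooth tame maps. One more lemma handles the terms of low degree.

**Lemma A.5.** *Let $c\ge2j+2$. For an open dense set of $(J_1,\dots,J_c)$, every homogeneous bivector field of degree $j$ equals $\sum_{i=1}^cd_iZ_i$ for some homogeneous vector fields $Z_i$ of degree $j+1$.*

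*Proof.* Surjectivity is a Zariski open condition, so one example is enough. Take

$$J_i=\sum_{p=1}^{n-1}p^{\,i-1}\,e_p\wedge e_{p+1}.$$

Transpose as in Lemma A.2(c). It must be shown that a skew-symmetric matrix $\Gamma(\xi)$ of forms of degree $j$ is zero if $\Gamma(\xi)\,\iota_\xi J_i=0$ for all $i$.

Let $\gamma$ be a row of $\Gamma$, and put $g_p=\xi_p\gamma_{p+1}-\xi_{p+1}\gamma_p$. Then $\sum_pp^{\,i-1}g_p=0$ for $i=1,\dots,c$. A monomial of degree $j+1$ occurs in $g_p$ only if it contains $\xi_p$ or $\xi_{p+1}$, which allows at most $2j+2$ values of $p$. By the Vandermonde determinant, its coefficient in every $g_p$ is zero.

Hence all $g_p$ vanish, and every row of $\Gamma(\xi)$ is parallel to $\xi$ wherever no component of $\xi$ is zero. A skew-symmetric matrix of rank at most one is zero. ♦

*Proof of the theorem.* Since $n\le\lfloor n/2\rfloor+9$ for $n\le18$, it is enough to treat the following two cases.

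### Case 1) $n$ terms suffice in every dimension.

We apply the rank-two flow-box construction (compare Gu and Wang (2026), Proposition 3.8) to one row at a time. Let $J=\sum_{p=1}^{n-1}e_p\wedge e_{p+1}$ and $R_1=J+\epsilon Q$. All objects below are smooth in $(x,\epsilon)$ on a neighborhood of $\mathbb R^n\times\{0\}$.

Suppose that the first $p-1$ rows of $R_p$ vanish, and that $R_p=\sum_{l\ge p}e_l\wedge e_{l+1}$ at $\epsilon=0$. The field $Y=\iota_pR_p$ has its first $p$ components zero, and it equals $e_{p+1}$ at $\epsilon=0$. Let $\psi(x)$ be the point reached by following $Y$ for time $x_{p+1}$, starting from $x-x_{p+1}e_{p+1}$. Then $\psi$ preserves $x_1,\dots,x_p$, pushes $e_{p+1}$ forward to $Y$, and is the identity at $\epsilon=0$. Hence

$$\Pi_p=(\psi^{-1})^*(e_p\wedge e_{p+1})=Z\wedge Y,$$

where the first $p$ components of $Z$ are $0,\dots,0,1$. So $R_{p+1}=R_p-\Pi_p$ satisfies the same hypotheses with $p+1$ in place of $p$.

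Finally $R_n=0$, which gives $\epsilon Q=\sum_{p=1}^{n-1}\Pi_p-J$. For small $\epsilon>0$, each $\psi^{-1}$ is $C^1$ close to the identity on the given ball, and so extends by Fact 2. Divide the constant matrices by $\epsilon$.

### Case 2) $\lfloor n/2\rfloor+9$ terms suffice for $n\ge18$.

Let $k=\lfloor n/2\rfloor+3$. Then $(n+5)/2\le k\le2n/3$ and $k\ge10$. We use $k$ main terms with sum $\Phi(\phi)$, and six auxiliary terms with sum $S=\sum_{i=k+1}^{k+6}\phi_i^*J_i$.

**Step 1) A formal decomposition of zero.** Choose $(J,A,B)$ for the main terms so that:

- the rank condition holds at every $\xi\ne0$;
- $J_1,\dots,J_k$ satisfy the conclusion of Lemma A.5 for $j=3,4$;
- $-(J_1+\dots+J_k)$ is a sum of six matrices $J_{k+1},\dots,J_{k+6}$ which satisfy that conclusion for $j=1,2$.

Each requirement holds on an open dense set. For the first this is Lemma A.3(b), and for the second it is Lemma A.5. For the third, note that addition is a surjective linear map, so it carries open dense sets to open dense sets.

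Start with the auxiliary maps equal to the identity, so that $\Phi(\phi)+S=O(1)$. For $j\geq1$, adding homogeneous fields $Z_i$ of degree $j+1$ to the maps changes this sum by $\sum_id_iZ_i+O(j+1)$. Remove the terms of degrees 1 and 2 with the auxiliary maps, which are fixed from then on. Remove those of degrees 3 and 4 with the main maps. Now $\Phi(\phi)+S=O(5)$. The 3-jets of the main maps have not changed, so the rank condition still holds.

Suppose $\Phi(\phi)+S=O(j)$ with $j\ge5$. Lemma A.2 gives a formal series $\zeta=\mathcal S_\phi u=O(j-1)$ with $d\Phi_\phi(\zeta)=-\Phi(\phi)-S$. The Taylor remainder of $\Phi$ is at least quadratic in $\zeta'=O(j-2)$. Hence

$$\Phi(\phi+\zeta)+S=O(2j-4),\qquad 2j-4\ge j+1.$$

Since $\zeta=O(4)$, the 3-jets are again unchanged, and the iteration converges as a formal series. By Borel's lemma there are smooth main maps $\phi^0$, satisfying the rank condition at every $\xi\ne0$, such that

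$$\Theta=\Phi(\phi^0)+S$$

vanishes to infinite order at the origin.

**Step 2) A tame right inverse on a small ball.** Work on the ball $\|x\|\le\rho$ and substitute $x=\rho y$. The operator $\rho\mathcal M_\phi$ becomes $\mathcal M_0+\mathcal R_\phi$ on $\|y\|\le1$, where $\mathcal M_0=\sigma(\partial_y)$ is the frozen principal part for $\phi^0$. The coefficients of $\mathcal R_{\phi^0}$ tend to zero in $C^\infty$ as $\rho\to0$.

Place the unit ball in the torus $\mathbb R^n/(2\pi\mathbb Z)^n$. Let $\mathcal E$ be a linear extension operator from the ball to the torus which is bounded in every $C^r$ norm (Seeley (1964)). Let $w\ge0$ be a function on the torus which vanishes on the ball but is not identically zero. With $\mathcal M_0^*$ the formal adjoint, put

$$\mathcal L_0=\mathcal M_0\mathcal M_0^*+w.$$

This operator is self-adjoint. It is elliptic because $\sigma(\xi)$ is onto for every $\xi\neq0$. If $\mathcal L_0h=0$, then $\mathcal M_0^*h=0$ and $wh=0$. The first equation makes every nonconstant Fourier coefficient of $h$ vanish, and the second then gives $h=0$. So $\mathcal L_0:H^2\to L^2$ is invertible.

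Extend the coefficients of $\mathcal R_\phi$ by $\mathcal E$, and put

$$\mathcal L_\phi=\mathcal L_0+(\mathcal E\mathcal R_\phi)\,\mathcal M_0^*.$$

Fix a small $\rho$, and then a small open neighborhood $\mathcal U$ of $\phi^0$ in the $C^\infty$ topology on the ball. These can be chosen so that $\mathcal L_\phi$ is elliptic and invertible for all $\phi\in\mathcal U$. We also require $\|\phi_i'-I\|<\frac12$ on the ball for all $k+6$ maps, which makes them orientation-preserving embeddings.

Since $w$ vanishes on the ball, the restriction of

$$u=\rho\,\mathcal M_0^*\mathcal L_\phi^{-1}\mathcal E(0,R)$$

solves $\mathcal M_\phi u=(0,R)$. By Lemmas A.2(a) and A.4(a), the map $(\phi,R)\mapsto\mathcal S_\phi u$ is a smooth tame family of right inverses of $d\Phi_\phi$. By Lemma A.4(b), $\Phi(\mathcal U)$ is open.

**Step 3) Rescaling.** Let $\chi$ have compact support and equal 1 on the unit ball. Since $\Theta$ vanishes to infinite order, $\chi(x/\delta)\,\Theta\to0$ in $C^\infty$ as $\delta\to0$. Fix $\delta<\rho$ such that $\Phi(\phi^0)-\chi(x/\delta)\,\Theta\in\Phi(\mathcal U)$.

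Let $\omega$ be the translation and dilation taking the given ball onto $\|x\|\le\delta$, and let $\tilde Q=(\omega^{-1})^*Q$ be the transported bivector field. Because $\Phi(\mathcal U)$ is open, for small $\epsilon>0$ some $\phi\in\mathcal U$ satisfies

$$\Phi(\phi)=\Phi(\phi^0)-\chi(x/\delta)\,\Theta+\epsilon\tilde Q.$$

On $\|x\|\le\delta$ this reads $\Phi(\phi)+S=\epsilon\tilde Q$. Extend the maps by Fact 2. Then on the given ball

$$Q=\sum_{i=1}^{k+6}(\phi_i\circ\omega)^*(J_i/\epsilon).\qquad ♦$$

## Proof of Theorem 4.2

*Proof.* Zero terms may be added, so it is enough to exclude $k=\lfloor(n-3)/2\rfloor$. For $n\ge4$ this value satisfies $k(n-1)+n<\binom n2$. Since $c_{r+1}/c_r\to1$, there is an $r$ with

$$k(n-1)\,c_{r+1}+n\,c_r<\binom n2c_r.\tag{A.4}$$

Choose an even $m\ge r+3$. Suppose that $Q$ admits a representation as in the theorem, and put $\tilde Q=\sum_i\tilde Q_i$. The matrices $M=-I+Q$ and $\tilde M=-\tilde P+\tilde Q$ are invertible, because their symmetric parts are negative definite. So $\nabla\tilde V=G\,\nabla V$, where $G=\tilde M^{-1}M$.

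Let $[g_{ji}]$ be the Taylor polynomial of $G$ of degree $r$, and define the one-forms

$$\theta_i=x_i^{m-1}\sum_jg_{ji}\,dx_j.$$

Their sum is a Taylor polynomial of $d\tilde V$, so $\sum_id\theta_i=0$. The coefficients of $d\theta_i$ are divisible by $x_i^{m-2}$ and have degree at most $m-2+r<2(m-2)$. Thus different values of $i$ share no monomial, and each $\theta_i$ is closed.

The primitive of $\theta_i$ which is zero at the origin vanishes on the hyperplane $x_i=0$, and its $x_i$ derivative is divisible by $x_i^{m-1}$. It therefore equals $x_i^ma_i/m$ for a polynomial $a_i$ of degree at most $r$. Hence

$$g_{ji}=a_i\delta_{ij}+\tfrac1m\,x_i\,\partial_ja_i.$$

So the $r$-jet of $G$ depends on only $n\,c_r$ parameters, and $G(0)$ is diagonal.

Put $H=G^{-1}$, so that $\tilde M=MH$. The diagonal entries of $\tilde M(0)$ are $-1/a_i(0)$, which shows that $a_i(0)>0$. Taking skew-symmetric parts gives

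$$QH+H^\dagger Q=2\tilde Q+H-H^\dagger.$$

The left side is an injective linear function of the $r$-jet of $Q$. Indeed, it multiplies the $(i,j)$ entry of the lowest order term of $Q$ by $1/a_i(0)+1/a_j(0)>0$. So the $r$-jet of $Q$ is a semialgebraic function of the $a_i$ and the $r$-jet of $\tilde Q$.

By Lemma A.1 and Equation (A.4), all such jets lie in a set of positive codimension. Any skew-symmetric polynomial matrix whose $r$-jet lies outside this set has the required property. ♦

## Proof of Theorem 4.3

*Proof.* Let $Q=\sum_iQ_i$. On the open unit ball put $t=\|x\|^2$ and $\phi(x)=e^{t/(1-t)}x$. Then

$$(\phi')^{-1}=e^{-t/(1-t)}\Big(I-\frac{2xx^\dagger}{1+t^2}\Big).$$

So for any constant $J$, the matrix $\phi^*J$ extends by zero to a Poisson matrix on $\mathbb R^n$ with value $J$ at the origin. Place scaled copies in disjoint balls about the critical points. This gives a Poisson matrix $\Pi$ which agrees with $Q$ at each critical point.

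Near a critical point the functions $\partial_aV$ are coordinates, and elsewhere one of them is nonzero. By Hadamard's lemma and a partition of unity, $Q-\Pi=\sum_a(\partial_aV)R_a$ with each $R_a$ skew-symmetric. The matrix

$$S=\sum_a\left[(R_a\nabla V)\,e_a^\dagger+e_a\,(R_a\nabla V)^\dagger\right]$$

is symmetric, vanishes at the critical points, and satisfies $S\nabla V=(Q-\Pi)\nabla V$. Hence for any function $c(x)$, the symmetric matrix

$$\tilde P=P-S+c\left(\|\nabla V\|^2I-\nabla V\,\nabla V^\dagger\right)$$

satisfies $(-\tilde P+\Pi)\nabla V=(-P+Q)\nabla V$.

Near a critical point $\tilde P$ is positive definite with $c=0$. At any other point, the matrix multiplying $c$ is positive semidefinite with kernel spanned by $\nabla V$, and

$$\nabla V^\dagger(P-S)\nabla V=\nabla V^\dagger P\,\nabla V>0.$$

So a large constant $c$ makes $\tilde P$ positive definite near that point. Positive definiteness is a convex condition on $c$, and a partition of unity gives a global choice. ♦
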